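# THE CERTIFICATE CEILING: SHARP LIMITS ON GRAPH-METRIC TARGETS AT FIXED MEAN DEGREE AND SMALL SPECTRAL GAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Before searching for a graph with prescribed clustering $C$, mean path length $\ell$, modularity $Q$, spectral gap $\lambda_2$ and assortativity $r$, one would like to know that it exists. *The Amortization Ceiling* screens targets with the bound $Q\le1-\lambda_2$, which explains about a tenth of those its solvers miss. We ask how much stronger such a test can be. (1) Every connected graph with mean degree $k$ and $\lambda_2\le0.3$ satisfies, for every partition,

$$Q\;\le\;1-\lambda_2-\frac{(1+C)\,\lambda_2^2}{k\,(1-\lambda_2)}.$$

(2) For rational $k\ge6$, this bound and the standard $r\le1-\lambda_2$ are the only obstructions inside an explicit window. At $k=6$ the window is $\ell\ge4$, $Q\ge3/8$, $\lambda_2\le0.29$, $r\ge-1/2$. Every target there that obeys both bounds is approached in all five metrics by large graphs of mean degree exactly $k$, with $Q$ read as maximum modularity. (3) These graphs have hubs. If the maximum degree is at most $\Delta\ge3$, the best constant in $\lambda_2\le c\,(1-Q)$ tends to exactly $1-2/\Delta$ as $Q\to1$.

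## 1 INTRODUCTION

A search for a graph can fail because the solver is weak or because the target is impossible. Anonymous (2027), called the source paper below, meets this ambiguity in a five-metric benchmark of mean degree 6. Its solvers miss 99% of independently sampled targets, and its spectral certificate accounts for 10–12% of the misses in its full pool. The certificate uses two of the five metrics and ignores the degrees, so much stronger tests might seem possible.

**The problem.** We look for a complete list of the constraints that tie the five metrics together. Targets come with tolerances, so the natural object is a closed set.

**Definition 1 (Attainable target).** *A vector $(C^\star,\ell^\star,Q^\star,\lambda^\star,r^\star)$ is $k$-attainable if it is a limit of metric vectors of connected simple graphs with mean degree exactly $k$.*

**The frontier and its structure.** The answer is governed by

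$$F_k(C,\lambda)=1-\lambda-\frac{(1+C)\lambda^2}{k(1-\lambda)}.$$

When the gap is at most $0.3$, every vertex takes a little away from the bound $1-\lambda$. A leaf takes least. A vertex in a triangle has degree at least two and takes at least twice that minimum, which is how clustering enters. Graphs made almost entirely of leaves and triangle tips lose nothing more. Their path length and assortativity can be set separately, using a vanishing fraction of the edges.

**Contributions.**

1. **A stronger exclusion bound** (Finding 1), valid at every graph size and for every partition when $\lambda_2\le0.3$.
2. **A matching five-metric construction** (Findings 2–3). For maximum modularity, it determines the attainable set inside a window at each rational $k\ge6$. If the mean degree is free, it determines the whole part with $\ell\ge4$.
3. **The exact gain from bounded degree** (Finding 4), in the limit $Q\to1$.

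## 2 RELATED WORK

**Spectral bounds on modularity.** Modularity is at most the largest absolute value of a nontrivial random-walk eigenvalue (McDiarmid & Skerman, 2020; for regular graphs see also Fasino & Tudisco, 2014). The closest results to ours are the source paper's $Q\le(1-\lambda_2)(1-s)$, where $s$ is the degree tax, and the expansion bound of Louf et al. (2024), which they prove tight with no constraint on mean degree. Neither has a term for mean degree or clustering. Nor do the spectral bounds in the survey of McDiarmid & Skerman (2025). Our extra term remains when $s\to0$. In the other direction, connected graphs with sublinear maximum degree have $Q\ge2/k-o(1)$ (Prokhorenkova et al., 2017).

**Joint ranges of network metrics.** Holme & Zhao (2007) map assortativity against clustering numerically. Chen et al. (2019) study many statistics by enumeration and sampling, and Cinelli et al. (2020) bound the assortativity of binary labels. We know of no earlier exact description of a five-dimensional part of the joint range.

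**Test functions.** The bound $r\le1-\lambda_2$ comes from using the degrees as a test function, as Donetti et al. (2007) do for the combinatorial Laplacian. We do not claim it as new. Extending a test function outward from a set goes back to Nilli (1991) and Kahale (1995). Appendix C uses a radial function in Nilli's style and a many-copy version of the source paper's bridged expanders.

## 3 PROBLEM SETUP

**Metrics.** Graphs are simple and connected, with $N\ge2$ vertices, $m$ edges and mean degree $k=2m/N$. The clustering $C\in[0,1]$ is the mean local clustering coefficient, with leaves contributing zero. The path length $\ell$ is the mean distance between distinct vertices. The gap $\lambda_2$ is the second-smallest normalized-Laplacian eigenvalue. For a non-regular graph, $r$ is the correlation between the degrees at the ends of a uniformly random oriented edge.

For a partition $\mathcal P$, put $p_c=\operatorname{vol}(c)/2m$ and $s=\sum_cp_c^2$, and let $\varphi$ be the fraction of edges between parts. Then $Q(\mathcal P)=1-\varphi-s$, and $Q=\max_{\mathcal P}Q(\mathcal P)$.

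**Certificates.** A graph satisfies a target at band $u>0$ if each metric $j$ is within $u\varepsilon_j$ of its target value, where $\varepsilon_j>0$. A certificate is a test that fires only when no graph does so. The source paper's certificate is *partition-uniform*: it is sound whichever partition is used to report modularity. Any such certificate must be sound for an optimal partition, so our constructions limit all of them.

## 4 SPARSITY AND CLUSTERING TIGHTEN THE BOUND

**Finding 1 (Each vertex lowers the ceiling).** *For $0<\lambda_2\le0.3$, the bound $1-\lambda_2$ can be lowered by an amount that does not vanish with graph size.*

**Theorem 1 (Exclusion bound; proof in Appendix A).** *For every graph, every partition $\mathcal P$ and every $0\le\lambda\le\min\{\lambda_2,0.3\}$,*

$$Q(\mathcal P)\;\le\;1-\lambda-\frac{\sum_v\psi_\lambda(d_v)}{2m(1-\lambda)}\;\le\;F_k(C,\lambda),\tag{1}$$

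*where*

$$\psi_\lambda(d)=\min_{e\in\{0,\dots,d\}}\frac{[d\lambda-e]_+^2+\tfrac45e}{d}.$$

(i) The middle expression depends on the graph only through its degree sequence, so it can be computed before any degree-preserving swap is made. (ii) Some upper limit on $\lambda$ is necessary. The graph $K_{3,n}$ has $\lambda_2=1$, while $F_k\to-\infty$ as $\lambda\to1$.

Table 1: **Upper bounds on $Q$ at mean degree 6** (rounded). The two middle rows are optimal by Theorem 2.

| Bound | $\lambda_2=0.10$ | $\lambda_2=0.20$ | $\lambda_2=0.29$ |
|---|---|---|---|
| $1-\lambda_2$ | 0.900 | 0.800 | 0.710 |
| $F_6$ at $C=0$ | 0.898 | 0.792 | 0.690 |
| $F_6$ at $C=1$ | 0.896 | 0.783 | 0.671 |
| degree-sequence form, 6-regular | 0.889 | 0.771 | 0.657 |

## 5 THE CERTIFICATE CEILING

**Finding 2 (Two inequalities are the complete list in a window).** *For rational $k\ge6$, with graph size unrestricted, the five metrics obey no further constraint in the window $\mathcal W_k$ below.*

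**Theorem 2 (Construction; proof in Appendix B).** *Let $C^\star\in[0,1]$, let $k>2+2C^\star$ be rational, and put $\gamma=(1+C^\star)/(k-1-C^\star)$. Suppose that*

$$\ell^\star\ge4,\qquad 0\le\lambda^\star\le1-\sqrt\gamma,$$

$$\frac{8+C^\star}{4k}\le Q^\star\le F_k(C^\star,\lambda^\star),\qquad-\frac1{1+2\gamma}\le r^\star\le1-\lambda^\star.$$

*Then the target is $k$-attainable, by graphs whose size tends to infinity.*

Define

$$\mathcal W_k=\Big\{0\le C\le1,\quad \ell\ge4,\quad Q\ge\tfrac9{4k},\quad 0\le\lambda\le0.29,\quad r\ge-\tfrac{k-2}{k+2}\Big\}.$$

**Corollary 1 (Exact region).** *For rational $k\ge6$, a target in $\mathcal W_k$ is $k$-attainable if and only if*

$$Q^\star\le F_k(C^\star,\lambda^\star)\qquad\text{and}\qquad r^\star\le1-\lambda^\star.$$

*Proof.* Necessity follows by continuity from Theorem 1 and $r\le1-\lambda_2$. For sufficiency, note that $\gamma\le2/(k-2)\le1/2<0.71^2$. Hence $\lambda^\star\le1-\sqrt\gamma$ and $1/(1+2\gamma)\ge(k-2)/(k+2)$, so Theorem 2 applies. □

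**Corollary 2 (Optimal band certificate).** *Put $C^-=[C^\star-u\varepsilon_C]_+$ and $\lambda^-=[\lambda^\star-u\varepsilon_\lambda]_+$, and define*

$$\Theta=\max\big\{Q^\star-u\varepsilon_Q-F_k(C^-,\min\{\lambda^-,0.3\}),\ \ r^\star-u\varepsilon_r-1+\lambda^-\big\}.$$

*If $\Theta>0$, no graph of mean degree $k$ satisfies the band, whichever partition is reported. If $\Theta<0$, $k\ge6$ is rational and the target lies in $\mathcal W_k$, then arbitrarily large graphs of mean degree $k$ satisfy it under an optimal partition.*

*Proof.* For the first claim, use $r\le1-\lambda_2$ and apply (1) at $\lambda=\min\{\lambda^-,0.3\}$, noting that $F_k$ is nonincreasing in $C$. For the second, take $C$ and $\lambda$ slightly above $C^-$ and $\lambda^-$. Set $\ell=\ell^\star$, $Q=\min\{Q^\star,F_k(C,\lambda)\}$ and $r=\min\{r^\star,1-\lambda\}$. This point is interior to the band. It lies in $\mathcal W_k$ because $F_k(C,\lambda)>0.67$, so Corollary 1 applies. □

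At $k=6$, the frontier in the window is less than $0.04$ below $1-\lambda_2$. The source paper's modularity tolerance is $0.05$. So in this window, once $r\le1-\lambda_2$ has been added, the entire possible improvement is less than one tolerance in $Q$. This holds for every partition-uniform test that reads only the five bands and the mean degree.

**Finding 3 (With degrees unrestricted, the region is a polyhedron).** *For $\ell\ge4$, a partition-uniform test that ignores size and degrees can add only the assortativity bound and the trivial ranges.*

**Corollary 3.** *A vector with $\ell^\star\ge4$ is a limit of metric vectors of connected graphs if and only if*

$$0\le C^\star\le1,\qquad\lambda^\star\ge0,\qquad0\le Q^\star\le1-\lambda^\star,\qquad-1\le r^\star\le1-\lambda^\star.$$

*Proof.* A non-complete graph has $\lambda_2\le1$ (Chung, 1997, Lemma 1.7). Necessity then follows from the two standard bounds recalled in Appendix A. Each interior point meets the hypotheses of Theorem 2 for large $k$, and the set of limits is closed. □

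## 6 BOUNDED DEGREES ALLOW A LARGER GAIN

**Finding 4 (A linear gain as $Q\to1$).** *Fixing the mean degree lowers the ceiling by order $\lambda_2^2$. Near $Q=1$, bounding the maximum degree lowers it by order $\lambda_2$.*

**Theorem 3 (Proof in Appendix C).** *Fix an integer $\Delta\ge3$. Over connected graphs of maximum degree at most $\Delta$,*

$$\lim_{\delta\downarrow0}\ \sup_{Q\ge1-\delta}\ \frac{\lambda_2}{1-Q}=1-\frac2\Delta.$$

*The limit is the same over $\Delta$-regular graphs.*

For 6-regular graphs, the source paper's constant $1$ therefore becomes $2/3$ in this limit, and cannot be made smaller.

## 7 DISCUSSION

**Is the target space thin?** The source paper finds that its Watts–Strogatz ensemble has effective dimension about two. At the same mean degree, Corollary 1 gives an attainable set with nonempty interior in five dimensions. The low dimension is thus not forced by the metrics and the edge density.

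**Where could a stronger certificate come from?** Suppose a solver misses a target in $\mathcal W_6$ with $\Theta<0$. The cause must be the graph size, the degree sequence, the community-detection heuristic or the search itself. A proof of infeasibility has to use one of the first three. The degree-sequence form of (1) and Theorem 3 are examples that use the degrees.

## 8 LIMITATIONS

(1) The graphs of Theorem 2 are large and have hubs. They do not show that any target is feasible at $N=200$ with a Watts–Strogatz degree sequence. (2) They control maximum modularity, and a heuristic may report less. (3) At fixed $k$ we do not determine the whole region outside the window, and the constant $0.3$ is not optimized. (4) We have not run the new certificate on the source paper's targets, and our results do not concern its learning experiments.

## REPRODUCIBILITY STATEMENT

No result relies on an experiment. Appendices A–C give the proofs and state the external results they use.

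## A THE EXCLUSION BOUND

Notation: $P$ is the random-walk matrix. Inner products, means and variances use the weights $\pi_v=d_v/2m$. For $\lambda\le\lambda_2$ and $\mu=1-\lambda$, the inequality $\langle f,(I-P)f\rangle\ge\lambda\operatorname{Var}f$ reads

$$\langle f,(P-\mu)f\rangle\le\lambda(\mathbb Ef)^2.\tag{2}$$

The two standard bounds follow with $\lambda=\lambda_2$. Taking $f=d-\mathbb Ed$ gives $r\le1-\lambda_2$. Summing over the indicators of the parts gives $Q(\mathcal P)\le(1-\lambda_2)(1-s)$.

*Proof of Theorem 1.* We add a nonnegative correction to each indicator. For a part $c$, put $x_c=\mathbf 1_c$, $y_c=Px_c$, and

$$z_c(v)=\begin{cases}[y_c(v)-\mu]_+/\mu,&v\in c,\\[2pt] \tfrac45\,y_c(v),&v\notin c.\end{cases}$$

Since $y_c-\mu\le\lambda y_c$ and $\lambda/\mu\le3/7$, we have $0\le z_c\le\frac45y_c$. As $\mathbb Ey_c=p_c$, it follows that

$$\lambda\big(\mathbb E(x_c+z_c)\big)^2\le0.3\,(9/5)^2p_c^2\le p_c^2.$$

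Apply (2) to $x_c+z_c$ and discard the nonnegative term $\langle z_c,Pz_c\rangle$:

$$\langle x_c,Px_c\rangle-\mu p_c+2\langle z_c,y_c-\mu x_c\rangle-\mu\langle z_c,z_c\rangle\le p_c^2.$$

Summing over $c$ gives

$$Q(\mathcal P)\le\mu-\sum_v\pi_vg(v),\qquad g=\sum_c\big(2z_c(y_c-\mu x_c)-\mu z_c^2\big).$$

Let $v$ have degree $d$, with $e$ neighbors outside its part. Its own part contributes $[\lambda-e/d]_+^2/\mu$ to $g(v)$. Each other part contributes

$$\big(\tfrac85-\tfrac{16}{25}\mu\big)\,y_c(v)^2\ \ge\ \frac{4}{5\mu}\,y_c(v)^2,$$

because $0.7\le\mu\le1$. Over these other parts, the numbers $d\,y_c(v)$ are nonnegative integers summing to $e$, so their squares sum to at least $e$. Thus $d\,g(v)\ge\psi_\lambda(d)/\mu$, which proves the first inequality of (1).

For the second, we show that $\psi_\lambda(d)\ge\min\{d,2\}\lambda^2$. The choice $e=0$ gives $d\lambda^2$. For $e\ge1$, use $[a]_+^2\ge2\lambda a-\lambda^2$ to get

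$$[d\lambda-e]_+^2+\tfrac45e\ \ge\ 2d\lambda^2+(\tfrac45-2\lambda)e-\lambda^2\ \ge\ 2d\lambda^2.$$

At least $CN$ vertices have degree two or more. Hence $\sum_v\psi_\lambda(d_v)\ge(1+C)N\lambda^2$, and $2m=kN$ finishes the proof. □

## B THE CONSTRUCTION

Write $C=C^\star$, $\lambda=\lambda^\star$, $\mu=1-\lambda$, and

$$\beta=\frac k2-1-C>0,\qquad\theta=\frac{\mu-\gamma/\mu}{1-\gamma}.$$

The hypotheses give $\gamma<1$ and $\gamma\le\mu^2\le1$, so $\theta\in[0,1]$. Direct substitution gives

$$1-\gamma=\frac{2\beta}{k-1-C},\qquad(1-\gamma)\theta+\frac\gamma\mu=\mu,\qquad\frac2k(1+C+\beta\theta)=F_k(C,\lambda).\tag{3}$$

Fix a large integer $t$ and put $\eta=1/t$. For all large $n$, we build a graph on $(1+o(1))n$ vertices whose metrics are within $O(\sqrt\eta)$ of the target. Constants in bounds involving $\eta$ depend only on $k$ and the target. All other asymptotics are for $n\to\infty$ with $t$ fixed, and "whp" means with probability tending to one.

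Besides scalar concentration inequalities, we use four known results.

- **Expanders** (Friedman, 2008). For fixed $d\ge3$ and $\epsilon>0$, whp all nontrivial adjacency eigenvalues of a random $d$-regular graph have absolute value at most $2\sqrt{d-1}+\epsilon$.
- **Mixing** (see Chung, 1997). Suppose the nontrivial walk eigenvalues of a regular graph lie in $[-\eta,\eta]$. The fraction of oriented edges from a set of density $a$ to a set of density $b$ is at least $ab-\eta\sqrt{a(1-a)b(1-b)}$.
- **Matrix concentration** (the matrix Bernstein inequality; Tropp, 2012). If an $M$-vertex random graph has independent edges and expected degrees at most $D$, where $D\ge\log M$, then whp $\|A-\mathbb EA\|=O(\sqrt{D\log M})$.
- **Robustness** (McDiarmid & Skerman, 2025, Theorem 2.1). Deleting $j$ of $m$ edges changes the maximum modularity by at most $2j/m$.

### B.1 A template for distances

Let $X$ be a regular graph on a set $Y$ of *locations*, with degree depending only on $t$ and nontrivial walk eigenvalues in $[-\eta,\eta]$. Let $U\subseteq Y$ be a uniform vertex with probability $1-C$ and a uniform edge of $X$ otherwise. Let $U'$ be an independent copy. For a graph $\Gamma\supseteq X$ on $Y$, put

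$$\Phi(\Gamma)=\mathbb E\max\{2,\operatorname{dist}_\Gamma(U,U')\}.$$

Since the degree of $X$ is fixed, we may fix $Y$ so large that $\Phi(X)\ge\ell^\star-2$.

**Lemma 1 (Distance tuning).** *Some $\Gamma\supseteq X$ has $\Phi(\Gamma)=\ell^\star-2+O(\sqrt\eta)$.*

*Proof.* Put $\zeta=\sqrt\eta$. We show that if $\Phi(\Gamma)>2+8\zeta$, then some new edge leaves $\Phi$ at least $(1-16\zeta)\Phi(\Gamma)$. The lemma follows by adding such edges to $X$ until $\Phi\le\ell^\star-2+8\zeta$ first holds.

First, at least a $\zeta$ fraction of ordered pairs are at distance two or more. Otherwise, for some $w$, the sets $T_j=\{v:\operatorname{dist}_\Gamma(v,w)\ge j\}$ satisfy $|T_2|<\zeta|Y|$. By mixing, a set $T$ of density at most $1/2$ has at least $|T|/3$ outside neighbors. So $|T_{j+1}|\le\frac34|T_j|$ for $j\ge2$. A uniform $v$ then has $\mathbb E\max\{1,\operatorname{dist}_\Gamma(v,w)\}\le1+4\zeta$. Routing through $w$ gives $\Phi(\Gamma)\le2+8\zeta$, a contradiction.

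Next, let $R(v)$ be the least radius at which the $\Gamma$-ball around $v$ has density above $\eta$. By mixing, two such balls are joined by an edge, so

$$\operatorname{dist}_\Gamma(v,v')\le R(v)+R(v')+1.$$

A new edge $xy$ can shorten this distance only if $x$ or $y$ is at distance less than $R(v)$ from $v$, or less than $R(v')$ from $v'$. For independent uniform $x,y$, this has probability at most $4\eta$.

For fixed $U,U'$ there are at most four pairs $(v,v')$. A uniform non-edge therefore shortens $\operatorname{dist}_\Gamma(U,U')$ with probability at most $16\eta/\zeta=16\zeta$. Averaging over $U,U'$ gives the required edge. □

### B.2 The graph

The *core* consists of cells indexed by a community in $[t]$, a side in $\{+,-\}$ and a location in $Y$. Each $+$ cell has $\lceil n^{3/5}\rceil$ vertices, and each $-$ cell has $t$ times as many. Let $\omega$ be the law of a uniform vertex of a uniform cell.

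For $a\in[0,1]$, define a law $\nu_a$ on pairs $(u,v)$. Draw $u$ from $\omega$. Give $v$ the opposite side and a uniform $X$-neighbor of the location of $u$. Give it the community of $u$ with probability $a$, and a uniform community otherwise. Choose $v$ uniformly in the resulting cell.

This law is symmetric with marginals $\omega$. Its Markov operator kills functions with mean zero on every cell. On functions constant on cells, it is a tensor product of three operators whose nontrivial eigenvalues are respectively $a$, $-1$, and numbers in $[-\eta,\eta]$. Hence

$$\mathbb E_{\nu_a}f(u)f(v)\le\max\{a,\eta\}\,\mathbb E_\omega f^2\qquad\text{whenever }\mathbb E_\omega f=0.\tag{4}$$

**Construction.** For $\sigma\in\{0,\eta,2\eta,\dots,1\}$, build $G_\sigma$ as follows. An edge created more than once is kept once.

1. **Bulk.** Join each pair of core vertices independently with probability $2\beta n\,\nu_{\sigma\theta}(u,v)=O(n^{-1/5})$.
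2. **Leaves.** Attach $\lfloor(1-C)n\rfloor$ leaves to independent samples from $\omega$.
3. **Ears.** Draw $\lfloor n^{9/10}\rfloor$ independent *base pairs* from $\nu_\sigma$. Join each pair by an edge and give it $\lfloor Cn^{1/10}\rfloor$ new common neighbors of degree two, called *ears*.
4. **Shortcuts.** Join core vertices at equal or $\Gamma$-adjacent locations independently with probability $n^{-1/4}$.
5. **Clique.** Add a clique on $w=\lceil\kappa n^{9/20}\rceil$ new vertices, with $\kappa>0$ chosen below. Join each to $\lfloor w\lambda/\mu\rfloor+1$ vertices of one fixed cell, running cyclically through that cell.

Call leaves and ears *outer* vertices, and call their neighbors *feet*. By Chernoff bounds, whp every core vertex $v$ has

$$d_v=(1+o(1))(k-1-C)\,n\,\omega(v)\asymp n^{2/5}.\tag{5}$$

A fraction $1-\gamma+o(1)$ of its edges are bulk edges, and a fraction $\gamma+o(1)$ go to outer vertices. It has $O(n^{7/20})$ shortcuts, $O(n^{3/10})$ base edges and $O(n^{3/10})$ edges to the clique. Also $N=(1+o(1))n$ and $m=(1+o(1))kn/2$.

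To make the mean degree exactly $k$, spread $o(n)$ further leaves evenly over the core until $kN/2-m$ is a nonnegative integer. This is possible because $k$ is rational and each leaf adds $k/2-1>0$. Then add the $o(n)$ missing edges inside one cell, with $o(n^{2/5})$ at any vertex. A greedy choice works, since the cell is much larger than its degrees. We count these edges as shortcuts. Estimate (5) and the two fractions are unchanged.

### B.3 Four of the metrics

**Lemma 2.** *For a suitable $\kappa$, whp every $G_\sigma$ is connected and has clustering, path length, gap and assortativity within $O(\sqrt\eta)$ of their targets.*

*Proof. Clustering.* All but $o(n)$ vertices are outer. Ears have local clustering one and leaves have zero, so the mean is $C+o(1)$.

*Path length.* Consider two core vertices and a location that is equal or $\Gamma$-adjacent to each of their locations. They lack a common shortcut neighbor there with probability $\exp(-\Omega(n^{1/10}))$, so whp this never happens. Two core vertices whose locations are at $\Gamma$-distance $j$ are then at distance at most $\max\{2,j\}$. In particular, $G_\sigma$ is connected and has bounded diameter.

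Their distance is also at least $j$. A shortest path between them avoids outer vertices, because the feet of an ear are adjacent. If the clique is given the location of its cell, every remaining edge joins equal or $\Gamma$-adjacent locations.

Now take two outer vertices whose feet have location sets $U$ and $U'$. Unless some of their feet coincide or are adjacent, their distance is

$$2+\max\{2,\operatorname{dist}_\Gamma(U,U')\}.$$

By (5), each outer vertex has $O(n^{4/5})$ exceptional partners. The empirical law of the location sets converges to the law in §B.1. Hence $\ell=2+\Phi(\Gamma)+o(1)$, and Lemma 1 applies.

*Gap.* The clique has volume $o(m)$, and the ratio of its cut to its volume tends to $\lambda$. Its indicator gives $\lambda_2\le\lambda+o(1)$.

For the reverse bound, let $f$ be any function on the vertices with $\mathbb E_\omega f=0$. We bound $\sum_{uv\in E}2f(u)f(v)$ by edge type. The bulk adjacency matrix is whp within $o(n^{2/5})$ of its mean in norm. By (4) and (5), the bulk therefore contributes at most

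$$\big((1-\gamma)(\theta+\eta)+o(1)\big)\sum_{v\in\text{core}}d_vf(v)^2.$$

On every other edge use $2f(u)f(v)\le\alpha f(u)^2+\alpha^{-1}f(v)^2$, with

- $\alpha=\mu$ if $u$ is outer;
- $\alpha=n^{-1/20}$ if $u$ is in the clique and $v$ is in the core;
- $\alpha=1$ otherwise.

The total coefficient of $d_vf(v)^2$ is $\mu$ at outer vertices and $\mu+o(1)$ in the clique. In the core, by (3), it is at most

$$(1-\gamma)(\theta+\eta)+\gamma/\mu+o(1)\le\mu+\eta+o(1).$$

These functions $f$ form a subspace of codimension one. The Courant–Fischer theorem gives $\lambda_2\ge\lambda-\eta-o(1)$.

*Assortativity.* Let $D=(k-1-C)n\,\omega(v)$ for a $+$ vertex $v$. Degrees on the two sides are asymptotic to $D$ and $\eta D$. Each side holds a fraction $p+o(1)$ of the volume, where $p=1/(2+2\gamma)\in(\frac14,\frac12)$. Clique degrees are asymptotic to $w/\mu$. Put

$$z=\lim_{n\to\infty}\frac{w^4}{\mu^3knD^2},$$

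which takes every positive value as $\kappa$ varies. Using $w^3/n=o(D)$, a uniform oriented edge $(u,v)$ has

$$\frac{\mathbb Ed_u}{D}\to p(1+\eta),\qquad\frac{\mathbb Ed_u^2}{D^2}\to p(1+\eta^2)+z,\qquad\frac{\mathbb Ed_ud_v}{D^2}\to\frac{2\beta}{k}\eta+\mu z.$$

Therefore

$$r=\frac{\mu z-p^2}{z+p-p^2}+O(\eta)+o(1),$$

with the $O(\eta)$ term uniform in $z$. The fraction takes every value strictly between $-p/(1-p)=-1/(1+2\gamma)$ and $\mu$. Choose $\kappa$ so that it is within $\eta$ of $r^\star$. □

### B.4 Modularity

**Lemma 3 (Endpoints).** *Whp*

$$Q(G_1)\ge F_k(C,\lambda)-\eta-o(1)\qquad\text{and}\qquad Q(G_0)\le\frac{8+C}{4k}+\eta+o(1).$$

*Proof.* In $G_1$, the two feet of each ear share a community. Partition the core by community, put each outer vertex with its feet, and place the clique anywhere. At least $(1+C+\beta\theta-o(1))n$ edges are internal, and the degree tax is $\eta+o(1)$. The first claim follows from (3).

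Now take any partition of $G_0$. Let $\omega_c$ be the $\omega$-mass of part $c$, and put $S=\sum_c\omega_c^2$. Set $h(v)=\omega_c$ for $v\in c$. Let $I_{uv}$ indicate that $u$ and $v$ share a part. Since $p_c^2\ge2\omega_cp_c-\omega_c^2$,

$$Q(\mathcal P)\le S+\frac1m\sum_{uv\in E}\big(I_{uv}-h(u)-h(v)\big).\tag{6}$$

We have $\mathbb E_\omega h=S$. By (4), a $\nu_0$-pair lies inside $c$ with probability at most $\omega_c^2+\eta\omega_c$. We bound the terms of (6) by quantities that depend only on the partition of the core.

- A bulk edge contributes $I_{uv}-h(u)-h(v)$, whose mean under $\nu_0$ is at most $\eta-S$.
- A leaf with foot $u$ contributes at most $\max\{1-2h(u),-h(u)\}=1-2h(u)$. The mean of this bound is $1-2S$.
- The two edges of an ear with feet $u,v$ contribute at most
$$1-h(u)-h(v)+I_{uv}[1-2h(u)]_+.$$
Indeed, they contribute $2-4h(u)$ if both are internal, and at most $1-h(u)-h(v)$ otherwise. Since $x(1-2x)\le1/8$, the mean of this bound is at most $1-2S+\frac18+\eta$.

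Fix a partition of the core and $\epsilon>0$. By Bernstein's inequality, each of the three resulting sums exceeds its mean by $\epsilon n$ with probability at most $\exp(-\Omega(n^{9/10}))$. For ears, the independent variables are the base pairs. The core has only $\exp(O(n^{3/5}\log n))$ partitions, so whp the estimates hold for all of them. The remaining $o(n)$ edges contribute at most one each. Thus, uniformly in $\mathcal P$,

$$\begin{aligned}Q(\mathcal P)&\le S+\frac2k\Big(1+\frac C8-(\beta+2)S\Big)+\eta+o(1)\\&=\frac{8+C}{4k}-\frac{2(1-C)}kS+\eta+o(1).\end{aligned}$$

The term in $S$ is nonpositive, which proves the second claim. □

*Proof of Theorem 2.* The laws $\nu_a$ and $\nu_{a'}$ are within $|a-a'|$ in total variation. We can therefore couple the bulk edges and base pairs, and share the other random choices, so that whp $G_\sigma$ and $G_{\sigma+\eta}$ differ in $O(\eta n)$ edges. The degree adjustment affects only $o(n)$ edges. By robustness, applied through their common subgraph, their modularities differ by $O(\eta)$.

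Lemma 3 now shows that some $\sigma$ has $Q(G_\sigma)=Q^\star+O(\eta)$. Lemma 2 controls the other four metrics of that graph. Let $n\to\infty$ and then $t\to\infty$. □

## C BOUNDED MAXIMUM DEGREE

Put $b=\Delta-1$ and $\mathcal E(f)=\sum_{uv\in E}(f(u)-f(v))^2$, and fix an integer $R\ge1$.

### C.1 Upper bound in Theorem 3

Take an optimal partition, so that $\varphi+s=1-Q\le\delta<1$. Put

$$\rho=1+2\sum_{i=1}^Rb^{-i},\qquad h_j=\rho^{-1}\sum_{j<i\le R}b^{-i}.$$

For a part $c$ with $e_c$ boundary edges, let $j(v)$ be the distance from $v$ to the nearest endpoint of one of those edges. Define $f_c(v)=1-h_{j(v)}$ on $c$ and $f_c(v)=h_{j(v)}$ elsewhere.

Across a boundary edge, $f_c$ changes by $1/\rho$. For $1\le j\le R$, at most $2e_cb^j$ edges join levels $j-1$ and $j$, and across each it changes by $b^{-j}/\rho$. It is constant across all other edges. Hence $\mathcal E(f_c)\le e_c/\rho$.

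The function $f_c$ takes values in $[0,1]$. It differs from $\mathbf 1_c$ on a set of volume at most $Be_c$, where $B$ depends only on $\Delta$ and $R$. So $\operatorname{Var}f_c\ge p_c(1-p_c)-Be_c/m$. Sum the inequalities $\lambda_2\operatorname{Var}f_c\le\mathcal E(f_c)/2m$, using $\sum_ce_c=2m\varphi$:

$$\lambda_2(1-s-2B\varphi)\le\frac\varphi\rho\le\frac{1-Q}\rho.$$

Let $\delta\to0$ and then $R\to\infty$. Since $\rho\to\Delta/(\Delta-2)$, the upper bound follows.

### C.2 Lower bound in Theorem 3

For arbitrarily large $M$, there is a $\Delta$-regular graph $H$ on $M$ vertices with girth above $2R+2$ and combinatorial-Laplacian gap at least $g=g(\Delta)>0$. Indeed, a random regular graph has such a gap whp (Friedman, 2008), and has such a girth with probability bounded away from zero (McKay et al., 2004).

**Construction.** Put $t=\lceil M^{2/3}\rceil$. Greedily choose $t-1$ edges of $H$ at pairwise distance above $2R+1$, delete them, and call their endpoints *ports*. The ports are the roots of disjoint complete $b$-ary trees of depth $R$. Take $t$ copies and join each pair of copies by two *bridges*, using every port once. The resulting graph is $\Delta$-regular, and the partition into copies gives

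$$1-Q\le\frac{2(t-1)}{\Delta M}+\frac1t=(1+o(1))\frac{2t}{\Delta M}.\tag{7}$$

Let $f$ have mean zero, and write $\mathcal E=\mathcal E(f)$. Let $a_i$ be its mean on copy $i$, and put

$$W=\sum_i\sum_{v\in\text{copy }i}(f(v)-a_i)^2.$$

For a port $x$ in copy $i(x)$, let $\mathcal E_x$ be the energy on its tree and $A_x$ the mean of $f$ at depth $R$. Then $f(x)-A_x$ is a sum of edge differences in which the $b^j$ edges at depth $j$ have weight $b^{-j}$. The Cauchy–Schwarz and Jensen inequalities give

$$(f(x)-A_x)^2\le\frac{\mathcal E_x}{\Delta-2},\qquad\sum_x(A_x-a_{i(x)})^2\le b^{-R}W.\tag{8}$$

Apply the gap of $H$ in each copy, with the deleted edges restored:

$$gW\le\mathcal E+2\sum_x(f(x)-a_{i(x)})^2\le5\mathcal E+4b^{-R}W.$$

So $W\le10\mathcal E/g$ once $R$ is large.

For a bridge $xy$, (8) and Cauchy–Schwarz give

$$(A_x-A_y)^2\le\frac\Delta{\Delta-2}\Big(\mathcal E_x+(f(x)-f(y))^2+\mathcal E_y\Big).$$

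The edge sets on the right are disjoint for different bridges. Since $\sum_ia_i=0$, the sum of $(a_{i(x)}-a_{i(y)})^2$ over all bridges is $2t\sum_ia_i^2$. The triangle inequality and (8) yield

$$\Big(2t\sum_ia_i^2\Big)^{1/2}\le\Big(\frac{\Delta\,\mathcal E}{\Delta-2}\Big)^{1/2}+\big(2b^{-R}W\big)^{1/2}.$$

As $M/t\to\infty$, we obtain

$$\sum_vf(v)^2=M\sum_ia_i^2+W\le\frac M{2t}\Big(\frac\Delta{\Delta-2}+O(b^{-R/2})+o(1)\Big)\mathcal E.$$

The graph is therefore connected, and

$$\lambda_2\ge\frac{2t}{\Delta M}\Big(1-\frac2\Delta-O(b^{-R/2})-o(1)\Big).$$

By (7), $Q\to1$ as $M\to\infty$. Dividing by (7) and then letting $R\to\infty$ proves the lower bound, using $\Delta$-regular graphs. □
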